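# Exact Posterior Sampling via Additive Drifts

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Langevin drift is a sum over the observations, but it reaches the posterior only in the limit. The Schrödinger-Föllmer drift reaches the posterior at time one, but it is not such a sum. We ask whether one diffusion can have both properties. For smooth models with bounded parameters and data it can: one shared drift with memory, plus one bounded drift per observation, samples exactly from the posterior of every dataset of every size. In general these drifts cannot be Hölder continuous in the observation. For one-parameter exponential families we find the optimal error exponent of Hölder drifts and the sharp energy threshold for exactness. Both are set by the complex zeros of the evidence.

## 1 Introduction

A posterior can be sampled by driving Brownian motion from the origin with the Föllmer drift (Föllmer, 1985; Dai Pra, 1991; Tzen and Raginsky, 2019). Vargas et al. (2021) learn this drift with a neural network and propose it as a finite-time replacement for stochastic gradient Langevin dynamics (SGLD; Welling and Teh, 2011).

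Something is lost in the exchange. With prior $p$, log-likelihood $\ell_x(\theta)$ and dataset $X=(x_1,\dots,x_N)$, the target is
$$p_X(\theta)\propto p(\theta)\exp\Big(\sum_i\ell_{x_i}(\theta)\Big).$$
The Langevin drift has one term per observation, so it can be subsampled while the sampler runs, and a new observation simply adds a term. Vargas et al. subsample their training objective, but the trained drift belongs to a single dataset. Can a drift that is a sum over the observations reach every posterior in finite time?

**Contributions:**

- We construct such a drift for a broad class of models. The bound on each observation's term does not depend on $N$ (Theorem 1).
- For one-parameter exponential families, we show that drifts which are Hölder continuous in the observation are never exact. At energy $T$ their optimal error is $\exp(-(2\rho^2+o(1))T)$, where $\rho$ is the distance from the real axis to the zeros of the evidence (Theorem 2).
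- For observations of strength $h\to0$, exactness sets in at energy $\pi h/(2\rho)$ per observation (Theorem 3). The drift must therefore have size $\sqrt h$, whereas a gradient has size $h$. The same exponent governs logistic regression (Theorem 4).
- At equal energy, the relaxation exponent of Langevin dynamics is at most a quarter of the optimal exponent (Section 3).

### 1.1 Notation

The prior $p$ is a density on $\mathbb R^d$ with $D_{\rm KL}(p\,\|\,\mathcal N(0,I))<\infty$, and $\|\cdot\|_\infty$ is the supremum over $\{p>0\}$. Log-likelihoods are taken up to terms free of $\theta$. We rescale $\theta$ so that the diffusion coefficient is one. We write $Q_t$ for the heat semigroup and $\xi,\xi_a$ for independent standard Gaussians. Positive constants $c,C$ may change from line to line.

### 1.2 Additive Samplers

**Definition 1.** An *additive sampler* consists of a shared drift $u$ and a drift $v_x$ for each possible observation $x$. These are progressively measurable functionals of the path, chosen before the dataset is known. On the dataset $X$ the sampler runs
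$$d\Theta_t=\Big(u(t,\Theta)+\sum_{i=1}^N v_{x_i}(t,\Theta)\Big)dt+dB_t,\qquad \Theta_0=0. \tag{1}$$
We fix a weak solution $\mathbb Q_\emptyset$ for the empty dataset, and require each $v_x$ to have finite *energy*
$$\|v_x\|^2=\operatorname*{ess\,sup}\int_0^1|v_x(t,\Theta)|^2\,dt .$$
The solution $\mathbb Q_X$ of (1) is then given by Girsanov's theorem. The *error* of the sampler is
$$\sup_X \mathrm{TV}(\mathrm{Law}_{\mathbb Q_X}\Theta_1,\;p_X),$$
where $X$ ranges over all finite datasets. The sampler is *exact* if its error is zero.

The energy measures the cost of absorbing one observation, since $D_{\rm KL}(\mathbb Q_{X\cup\{x\}}\|\mathbb Q_X)\le\|v_x\|^2/2$ for every $X$.

We use Föllmer's theorem in the following form (Föllmer, 1985; Lehec, 2013). Let $\mu$ have density $k$ with respect to $\mathcal N(m,(1-t_0)I)$. Start Brownian motion from $m$ at time $t_0$ and reweight its law by $k(\Theta_1)$. The resulting process has drift $\nabla\ln Q_{1-t}k(\Theta_t)$ and terminal law $\mu$. Its control cost $\frac12\mathbb E\int|\text{drift}|^2dt$ equals $\int\ln k\,d\mu$.

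#### 1.2.1 Sums of Scores

Compositional diffusion models add the scores of separately noised factors, and Geffner et al. (2023) do so with one factor per observation. Reverse diffusion with this sum does not in general sample the product (Du et al., 2023). It does when the factors act on independent blocks of coordinates (Bradley et al., 2025). Otherwise one corrects it by MCMC or by Feynman-Kac weights (Skreta et al., 2025; Kim et al., 2026). Porteous et al. (2026) and Soiffer et al. (2026) analyse related failures.

These works study drifts built from scores. Our construction needs no independence between coordinates and no reweighting, and our lower bounds do not assume any formula for the drifts.

#### 1.2.2 Simulation from Gaussian Observations

Our constructions turn a statistic observed in Gaussian noise into a posterior sample. Ceperley and Dewing (1999) and Seita et al. (2017) compensate for such noise in Metropolis and Barker tests. The closest general result is that of Lou et al. (2025). They invert the heat semigroup to turn $\mathcal N(\lambda,\sigma^2)$ into other families within total variation $\epsilon$, at a loss in signal-to-noise ratio that is polylogarithmic in $1/\epsilon$. We start from the same idea. For posterior families we obtain the optimal exponent, and zero error for integer statistics, even when there are infinitely many of them.

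Binary codes and continuity obstructions also appear for noiseless sums over sets (Zaheer et al., 2017; Wagstaff et al., 2019). Our obstruction is different: it survives an infinite-dimensional code, and it is related to the smoothing of lattices by Gaussian noise (Micciancio and Regev, 2007).

## 2 Stochastic Control with Additive Drifts

**Theorem 1.** *Suppose that $\ell_x=\sum_j c_j(x)G_j$, where $|c_j(x)|\le1$ and*
$$H=\Big(\sum_j\|G_j\|_\infty^{1/2}\Big)^2<\infty .$$
*Then an exact additive sampler exists. Each $v_x$ depends on time only, and*
$$|v_x(t)|^2\le C(H+H^2)$$
*with a universal constant $C$. The total control cost is finite for every dataset.*

Until time $1/2$, each observation pushes the particle according to the binary digits of its features $c_j(x)$. The path then holds noisy counts of those digits, and the counts of the fine digits are buried in the noise. We show that the posterior density nevertheless has an unbiased estimator which is itself a probability density. After time $1/2$, the shared drift is the Föllmer drift towards this estimator. The proof is in Appendix B.

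**Corollary 1.** *Let the observations lie in a compact subset of $\mathbb R^k$. Suppose that $x\mapsto\ell_x(\theta)$ is smooth on a fixed neighbourhood of this set, and that it and each of its derivatives are bounded uniformly in $\theta\in\{p>0\}$. Then Theorem 1 applies.*

This covers logistic regression, and neural networks with smooth activations and Gaussian or categorical likelihoods, when the data are bounded and the prior has compact support.

**Remark 1.** Some tail condition is necessary. Finite energy gives $d\mathbb Q_{\{x\}}/d\mathbb Q_\emptyset$ finite negative moments of all orders. By conditional Jensen, exactness then forces $\int e^{-k\ell_x}dp<\infty$ for every $k>0$. This fails for logistic regression with a Laplace prior.

### 2.1 Continuous Drifts and the Zeros of the Evidence

Binary digits are discontinuous in $x$, whereas a feedforward network with Lipschitz activations is Lipschitz in its input. To measure what continuity costs, consider the model
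$$\ell_x(\theta)=x\,g(\theta), \tag{2}$$
where $g$ is bounded and not $p$-almost surely constant. With $\lambda=\sum_i x_i$, the posterior is $p_\lambda=e^{\lambda g}p/\mathcal Z(\lambda)$. Define
$$\mathcal Z(z)=\int e^{zg}\,dp,\qquad \rho=\inf\{|\operatorname{Im}z|:\mathcal Z(z)=0\}.$$
These zeros are the Fisher zeros of statistical mechanics (Fisher, 1965).

We have $\rho\ge\pi/(2\|g\|_\infty)$, because $\operatorname{Re}\mathcal Z>0$ closer to the axis. We also have $\rho<\infty$. Otherwise Hadamard's factorisation theorem would give $\mathcal Z(z)=e^{az}$, and $g$ would be constant.

**Theorem 2.** *In model (2) with $x\in[-1,1]$, consider the additive samplers for which $\sup_x\|v_x\|^2\le T$ and $x\mapsto v_x$ is Hölder continuous in $\|\cdot\|$, with any exponent and any constant. Let $\epsilon(T)$ be the infimum of their errors. Then $\epsilon(T)>0$ for every $T$, and*
$$\epsilon(T)=\exp\big(-(2\rho^2+o(1))\,T\big)\qquad\text{as }T\to\infty .$$
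*The exponent is attained by drifts of the form $v_x=xv$.*

Theorem 1 applies to the same model. Once continuity is dropped, the optimal error is therefore zero from some finite $T$ on.

**Corollary 2.** *The von Mises model $\ell_\alpha(\theta)=\cos(\theta-\alpha)$ has an exact additive sampler with uniformly bounded $v_\alpha$. It has none that is Hölder continuous in $\alpha$.*

*Proof.* Existence follows from Theorem 1. The pair of observations $\pm\arccos x$ has log-likelihood $2x\cos\theta$. Its total drift is Hölder in $x$ whenever $v_\alpha$ is Hölder in $\alpha$, so Theorem 2 applies. ∎

### 2.2 The Energy Threshold for Exactness

**Theorem 3.** *In model (2), allow only the observations $x=\pm h$, and require $\|v_{\pm h}\|^2\le\tau h$ for a fixed $\tau>0$.*

*(a) If $\tau>\pi/(2\rho)$, an exact additive sampler exists for all sufficiently small $h$.*

*(b) If $\tau<\pi/(2\rho)$, the infimum of the error is $\exp(-(2\rho^2+o(1))\tau/h)$ as $h\to0$.*

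With $T=\tau/h$, the exponent in (b) is that of Theorem 2. Discreteness of the data thus leaves the exponent unchanged up to the threshold, and then removes the error altogether. For $g=\cos\theta$ and a uniform prior on $[0,2\pi]$, $\rho\approx2.405$ is the first zero of the Bessel function $J_0$.

Here is a heuristic for both constants. The map $\lambda\mapsto p_\lambda$ has amplitude about $e^{-\rho|\omega|}$ at frequency $\omega$, and Brownian noise damps that frequency by $e^{-\omega^2/2T}$. The damping can be undone for $|\omega|<2\rho T$, which leaves an error $e^{-2\rho^2T}$. On the lattice $h\mathbb Z$ only the frequencies $|\omega|\le\pi/h$ are needed. The proofs are in Appendices B.4 and C.

### 2.3 Bayesian Logistic Regression

In model (2) observations can cancel one another. The square-root law does not rely on this. Absorbing the label into the covariate, let
$$\ell_x(\theta)=-\ln(1+e^{-x\cdot\theta}),\qquad|x|\le1 .$$

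**Theorem 4.** *Suppose that $\int e^{c|\theta|^2}dp<\infty$ for some $c>0$, and let $\mathbf e$ be a unit vector.*

*(a) Every exact additive sampler satisfies $\|v_{h\mathbf e}-v_0\|^2\ge ch$ for all small $h>0$.*

*(b) An additive sampler with $\|v_x-v_0\|^2\le T|x|^2$ for all $x$ has error at least $e^{-C(1+T)}$.*

*(c) If $p$ has compact support, then for every $\alpha\in(0,1)$ some exact additive sampler satisfies $\|v_x\|^2\le C|x|^\alpha$.*

*The constants depend only on $p$, $\mathbf e$ and $\alpha$.*

## 3 Connections Between Additive Samplers and Langevin Dynamics

The time change of Lamperti (1962) puts Langevin dynamics in the form (1). It can therefore be compared with finite-time samplers at equal energy.

**Observation 1.** *In model (2), let $p=\mathcal N(0,I)$ and let $g$ be smooth with $\Gamma=\sup|\nabla g|<\infty$. The Langevin diffusion with drift $\frac12\nabla\ln p_\lambda$, started from the prior and run for time $S$, is the additive sampler*
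$$u=0,\qquad v_x(t,\Theta)=\mathbf 1_{\{t\ge e^{-S}\}}\frac{x}{2\sqrt t}\,\nabla g\Big(\frac{\Theta_t}{\sqrt t}\Big).$$
*Its energy is $T=\|v_1\|^2=S\Gamma^2/4$, and its spectral gaps satisfy*
$$\sup_\lambda e^{-S\,\mathrm{gap}_\lambda}\ge e^{-\rho^2T/2}.$$

The proof is in Appendix D. By Theorem 2, the relaxation exponent of Langevin dynamics misses the optimal one by a factor of at least four. For spin systems, Liu et al. (2024) derive zero-free regions from rapid mixing by a different argument.

## 4 Discussion and Future Directions

Additivity over the data is compatible with exact sampling in finite time. The obstacle is regularity in the observation. Our lower bounds use only Girsanov's theorem, so they also cover samplers with momentum or other auxiliary variables, provided that the data enter only through finite-energy drifts of the noisy coordinates.

The constructions have two limitations. The shared drift remembers the path up to time $1/2$, although in Theorems 2 and 3 it needs only $\Theta_{1/2}$. We also make no claim that it is cheap to compute, since it involves the evidence at complex arguments. The lower bounds hold for Markov drifts in particular, and we leave open whether Markov drifts attain them.

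## Appendix A Gaussian Deconvolution

Fix $\sigma,r>0$ and write $Pf(y)=\mathbb Ef(y+\sigma\xi)$. Call $f$ *admissible* if it is holomorphic near the strip $\{|\operatorname{Im}z|\le r\}$ and is $O(e^{|z|/\sigma})$ on it. A *rule* is an operator
$$Df(y)=\int f(y+z)\,\mu_y(dz),\qquad y\in\mathbb R,$$
given by a measurable family of complex measures $\mu_y$ on the strip. We put
$$|D|_\kappa=\sup_y\int e^{\kappa|z|}\,|\mu_y|(dz).$$

**Lemma 1.** *For each $\delta\in(0,1)$ there are $c,C>0$ such that the following hold whenever $q=r/\sigma\ge1$.*

*(i) There are rules $D$ and $R$ with $PDf=f-Rf$ for admissible $f$, with $|R|_{1/\sigma}\le Ce^{-(2-\delta)q^2}$, and with*
$$D1=1,\qquad |D|_\kappa\le1+C\kappa\sigma+Ce^{-cq^2}\quad(0\le\kappa\le1/\sigma). \tag{3}$$

*(ii) If $h\ge(1+\delta)\pi\sigma^2/(2r)$, there is a rule $D$ satisfying (3) such that $PDf=f$ on $h\mathbb Z$ for admissible $f$.*

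*Proof.* Rescale so that $\sigma=1$ and $r=q$. Choose $\beta\in(1/2,1)$ so close to $1$ that
$$k=\frac{(1+\beta)(3\beta-1)}2\quad\text{exceeds both}\quad 2-\delta\quad\text{and}\quad k'=\frac2{\beta^2(1+\delta)^2}.$$
Put $w=(1-\beta^2)^{-1/2}$ and $S=\beta q/(1-\beta)\ge q$.

Let $\varphi_a$ be the $\mathcal N(0,a^2)$ density, extended to $\mathbb C$. We use the Gaussian-windowed Fourier (FBI) transform
$$A^a_sf(y)=\int_{\mathbb R}\varphi_a(x-is)f(y+x)\,dx,\qquad s\in\mathbb R .$$
It satisfies $A^a_s1=1$. Since $(\beta w)^2+1=w^2$, it also satisfies $PA_s^{\beta w}=A_s^w$. The identity
$$\varphi_w(s)\varphi_w(x-is)=(2\pi w^2)^{-1}e^{-x^2/2w^2+ixs/w^2}$$
and Fourier inversion give
$$f=\int_{\mathbb R}\varphi_w(s)A^w_sf\,ds .$$
Shifting the $x$-contour to height $\operatorname{sign}(s)\min(|s|,q)$ represents $A_s^a$ as a rule with
$$|A^a_s|_\kappa\le e^{\kappa\min(|s|,q)}\;\mathbb Ee^{\kappa a|\xi|}\;\exp\frac{(|s|-q)_+^2}{2a^2}. \tag{4}$$

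(i) Let $\eta=\int_{|s|>S}\varphi_w(s)\,ds$, and define
$$D_0=\int_{|s|\le S}\varphi_w(s)A_s^{\beta w}\,ds+\eta\,\mathrm{Id},\qquad R=\int_{|s|>S}\varphi_w(s)(A_s^w-P)\,ds .$$
Then $D_01=1$, $R1=0$ and $PD_0f=f-Rf$.

By (4), the range $|s|\le q$ contributes at most $(\mathbb Ee^{\kappa w|\xi|})^2\le1+C\kappa$ to $|D_0|_\kappa$. For $q<|s|\le S$ we have
$$\frac{|s|-q}{\beta}\le\frac{2\beta-1}{\beta^2}\,|s|,\qquad\text{where }\frac{2\beta-1}{\beta^2}<1 .$$
This range therefore contributes at most $Ce^q\int_q^\infty e^{-cs^2}ds$. Since $\eta\le2e^{-q^2/2w^2}$, the rule $D_0$ satisfies (3). Finally, (4) gives
$$|R|_1\le Ce^q\int_S^\infty e^{(q^2-2sq)/2w^2}ds\le Ce^{q-kq^2}. \tag{5}$$

(ii) Define
$$\psi(x)=\frac{hw}{\sqrt{2\pi}}\int_{-\pi/h}^{\pi/h}e^{-\omega^2w^2/2}\,\varphi_{\beta w}(x-i\omega w^2)\,d\omega .$$
Applying $P$ replaces $\varphi_{\beta w}$ by $\varphi_w$, so
$$P\psi(x)=e^{-x^2/2w^2}\,\frac{\sin(\pi x/h)}{\pi x/h}.$$
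This equals one at the origin and zero on the rest of $h\mathbb Z$. Taking absolute values in the definition of $\psi$, and using $\pi/h\le2q/(1+\delta)$,
$$|\psi(x)|\le\beta^{-1}e^{-x^2/2\beta^2w^2}e^{\pi^2/2\beta^2h^2}\le Ce^{-cx^2}e^{k'q^2}.$$
Set
$$Df(y)=D_0f(y)+\sum_{n\in h\mathbb Z}\psi(y-n)\,Rf(n).$$
Then $D1=1$, and $PDf=PD_0f+Rf=f$ on $h\mathbb Z$. By (5), the added term is a rule whose $|\cdot|_1$ norm is at most $C(1+1/h)e^{q-(k-k')q^2}$. Since $1/h\le q$, this is at most $Ce^{-cq^2}$. ∎

## Appendix B Constructions

### B.1 From Kernels to Drifts

**Lemma 2.** *For $a$ in a countable set, let $\sigma_a>0$ and $\chi_a(x)\in\mathbb R$ satisfy $\sum_a\chi_a(x)^2/\sigma_a^2<\infty$ for each $x$. Let $K(y)$ be a probability density on $\mathbb R^d$ depending measurably on $y=(y_a)$. Then some additive sampler has $\|v_x\|^2=\sum_a\chi_a(x)^2/\sigma_a^2$ and terminal law $\mathbb EK(Y)$, where*
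$$Y_a=\sum_i\chi_a(x_i)+\sigma_a\xi_a .$$
*If $|\chi_a|\le1$ and $E=\sum_a\sigma_a^{-2}<\infty$, one can take $|v_x(t)|^2\le2E$.*

*Proof.* Choose disjoint intervals $I_a\subset[0,1/2]$ and a unit vector $\mathbf e$. Put $e_a=|I_a|^{-1/2}\mathbf 1_{I_a}\mathbf e$, and set
$$v_x=\sum_a\frac{\chi_a(x)}{\sigma_a}e_a,\qquad Y_a=\sigma_a\int e_a\cdot d\Theta .$$
Let $u=0$ until time $1/2$. Afterwards, let $u$ be the Föllmer drift from $\Theta_{1/2}$ to $K(Y)$.

Under $\mathbb Q_X$ the variables $Y_a$ have the stated law. The density $d\mathbb Q_X/d\mathbb Q_\emptyset$ depends only on the first half of the path. Given that half, $\Theta_1$ therefore still has law $K(Y)$. For the last claim take $|I_a|=\sigma_a^{-2}/(2E)$. ∎

### B.2 Infinitely Many Integer Statistics

Let $\|g_a\|_\infty\le L_a$ for $a=1,2,\dots$ For real $y$ with $\sum L_a|y_a|<\infty$, write $p_y\propto p\exp(\sum y_ag_a)$.

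**Lemma 3.** *There is a universal $c_0>0$ with the following property. Suppose that*
$$\sum_aL_a\Big(\sigma_a^2+\sigma_a\sqrt{\ln(a+1)}\Big)\le c_0 . \tag{6}$$
*Then there are probability densities $K(y)$, with $\frac12p_y\le K(y)\le\frac32p_y$, such that*
$$\mathbb EK\big((n_a+\sigma_a\xi_a)_a\big)=p_n$$
*for every integer sequence $n$ with $\sum L_a|n_a|<\infty$.*

*Proof.* Put $r_a=2\sigma_a^2+A\sigma_a\sqrt{\ln(a+1)}$, where $A\geq 2$. Apply Lemma 1(ii) with $h=1$ and $\delta=1/4$ to obtain rules $D_a$ with measures $\mu_{a,y_a}$. The last term in (3) is at most $C(a+1)^{-cA^2}$. Taking $A$ large and then $c_0$ small, we ensure that
$$\sum_aL_ar_a\le1,\qquad4L_a\sigma_a\le1,\qquad\Pi_m:=\prod_{a\le m}|D_a|_{4L_a}\le\tfrac98\quad\text{for all }m .$$
The sequence $\Pi_m$ is nondecreasing, and $\Pi_0=1$.

Let $f_\theta(y)=p_y(\theta)/p(\theta)$. For finitely supported $z$ with $|\operatorname{Im}z_a|\le r_a$, put $U=\sum z_ag_a$ and $s=\sum L_a|z_a|$. Since $|\operatorname{Im}U|\le1$ and $\cos1>1/2$, the function $f_\theta$ extends holomorphically by
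$$\frac{f_\theta(y+z)}{f_\theta(y)}=\frac{e^{U(\theta)}}{\int e^Udp_y},\qquad\text{where }\Big|\int e^Udp_y\Big|\ge\tfrac12e^{-s}.$$
In particular, $f_\theta$ is admissible in each variable.

Let $z'$ keep only the first $m$ coordinates of $z$, define $U'$ and $s'$ accordingly, and put $V=U-U'$. Then
$$\frac{|f_\theta(y+z)-f_\theta(y+z')|}{f_\theta(y)}
=\left|\frac{e^{U'(\theta)}\int e^{U'}(e^{V(\theta)}-e^V)\,dp_y}{\int e^Udp_y\int e^{U'}dp_y}\right|
\le8e^{3s'+s}(e^{s-s'}-1)\le4e^{4s'}\big(e^{4(s-s')}-1\big). \tag{7}$$

Let $k_m(y,\theta)$ be the result of applying $D_1,\dots,D_m$ to $f_\theta$, each in its own variable. Every $\mu_{a,y_a}$ has mass one, and hence total variation at least one. Integrating (7) therefore gives, for $m'>m$,
$$|k_{m'}(y,\theta)-k_m(y,\theta)|\le4(\Pi_{m'}-\Pi_m)f_\theta(y).$$
So $k_m$ converges to a limit $k$, and $|k_m-f_\theta|\le f_\theta/2$ for all $m$. Since $\int f_\theta(y+z)\,p(d\theta)=1$, each $k_m$ integrates to one against $p$, and so does $k$. Thus $K(y)=\operatorname{Re}k(y,\cdot)\,p$ is a probability density with the stated bounds. Where $\sum L_a|y_a|=\infty$, set $K(y)=p$.

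Let $Y_a=n_a+\sigma_a\xi_a$. Applying Lemma 1(ii) one variable at a time gives
$$\mathbb Ek_m(Y,\theta)=\mathbb Ef_\theta(n_1,\dots,n_m,Y_{m+1},Y_{m+2},\dots).$$
Both integrands are dominated by $\frac32f_\theta(n)\exp(2\sum L_a\sigma_a|\xi_a|)$. This is integrable because $\sum L_a\sigma_a<\infty$. Letting $m\to\infty$ yields $\mathbb Ek(Y,\theta)=f_\theta(n)$. ∎

### B.3 Exact Samplers

*Proof of Theorem 1.* Discard any $G_j$ with $\|G_j\|_\infty=0$. Expand $|c_j(x)|$ in binary and restore the sign, so that
$$c_j(x)=\sum_{k\ge1}\chi_{jk}(x)2^{-k},\qquad\chi_{jk}(x)\in\{0,\pm1\}.$$
Put $g_{jk}=2^{-k}G_j$. Relabel the pairs $(j,k)$ as $a=1,2,\dots$ so that $L_a=\|g_a\|_\infty$ is nonincreasing. Then
$$\Lambda:=\sum_a\sqrt{L_a}=(1+\sqrt2)\sqrt H\qquad\text{and}\qquad\sqrt{L_a}\le\Lambda/a .$$

Take $\sigma_a^2=t/\sqrt{L_a}$. Since $\ln(a+1)\le a$, the left side of (6) is at most $t\Lambda+\sqrt{t\Lambda^3}$. Hence (6) holds with $t=c/(\Lambda+\Lambda^3)$, and
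$$\sum_a\sigma_a^{-2}=\Lambda/t\le C(H+H^2).$$
The counts $n_a=\sum_i\chi_a(x_i)$ are bounded integers, and $p_n=p_X$. Lemmas 2 and 3 now give an exact sampler with the required bound.

It remains to check the control cost. Since $K(y)\le\frac32e^{2\sum L_a|y_a|}p$, we have
$$D_{\rm KL}\big(K(Y)\,\|\,\mathcal N(\Theta_{1/2},I/2)\big)\le C_p(1+|\Theta_{1/2}|^2)\,e^{2\sum L_a|Y_a|}.$$
The right side has finite expectation under $\mathbb Q_X$, so the cost is finite by Föllmer's theorem. ∎

*Proof of Corollary 1.* Multiply $\ell_x(\theta)$ by a smooth cutoff in $x$ that equals one on the data space, and expand it in a real Fourier series on a large cube. The $c_j$ are sines and cosines, and $\|G_j\|_\infty$ decays faster than any power. ∎

*Proof of Theorem 4(c).* Subtract from that Fourier series its value at $x=0$, and move the Lipschitz constant of each $c_j$ into $G_j$. Then $|c_j(x)|\le|x|$, and $\|G_j\|_\infty$ still decays faster than any power.

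With $L_a$ as above, $\sum L_a^s<\infty$ for every $s>0$, so $L_a$ also decays faster than any power. Thus $\sigma_a^2=tL_a^{-\alpha}$ satisfies (6) for small $t$. A nonzero digit $\chi_{jk}(x)$ requires $2^{-k}\le|x|$. Hence
$$\|v_x\|^2\le t^{-1}\sum_j\|G_j\|_\infty^\alpha\sum_{k:\,2^{-k}\le|x|}2^{-k\alpha}\le C|x|^\alpha .\qquad∎$$

### B.4 Upper Bounds in Theorems 2 and 3

Fix $0<r<\rho$. Put $L=\|g\|_\infty$ and $f_\theta(z)=e^{zg(\theta)}/\mathcal Z(z)$.

For real $y$, the functions $z\mapsto\mathcal Z(y+z)/\mathcal Z(y)$ are bounded by $e^{L|z|}$, equal one at the origin, and have no zeros in $|\operatorname{Im}z|<\rho$. By the theorems of Montel and Hurwitz, they are bounded away from zero on the segment $[-ir,ir]$, uniformly in $y$. Consequently, for $|\operatorname{Im}z|\le r$,
$$|f_\theta(y+z)|\le Cf_\theta(y+\operatorname{Re}z)\le Ce^{2L|z|}f_\theta(y). \tag{8}$$
Using the Schwarz lemma when $|z|\le r$, and (8) otherwise, we obtain
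$$|f_\theta(y+z)-f_\theta(y)|\le C|z|e^{2L|z|}f_\theta(y)\le C(e^{3L|z|}-1)f_\theta(y).$$

Let $\sigma=T^{-1/2}$ with $T$ large, and let $D$ be either rule from Lemma 1. By (3),
$$|Df_\theta(y)-f_\theta(y)|\le C(|D|_{3L}-1)f_\theta(y)\le f_\theta(y).$$
Also $\int Df_\theta(y)\,p(d\theta)=D1=1$. Hence $K(y)(\theta)=\operatorname{Re}Df_\theta(y)\,p(\theta)$ is a probability density.

Apply Lemma 2 with the single feature $\chi(x)=x$. This gives $v_x=xv$ with $\|v_x\|^2=Tx^2$, and the terminal density is $\operatorname{Re}PDf_\theta(\lambda)\,p(\theta)$.

With the rule of Lemma 1(i), inequality (8) bounds the error by
$$C|R|_{2L}\le Ce^{-(2-\delta)r^2T}.$$
Since $\delta>0$ and $r<\rho$ are arbitrary, this proves the upper bound in Theorem 2. Taking $T=\tau/h$ proves the upper bound in Theorem 3(b).

If $\tau>\pi/(2\rho)$, choose $\delta$ and $r$ with $\tau\ge(1+\delta)\pi/(2r)$. For $T=\tau/h$ this is the hypothesis of Lemma 1(ii). The sampler is then exact for every $\lambda\in h\mathbb Z$, which proves Theorem 3(a). ∎

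## Appendix C Lower Bounds

### C.1 Analytic Continuation

**Lemma 4.** *Fix a dataset $X$, drifts $\Delta_1,\dots,\Delta_M$ of finite energy, and a measurable $\phi:\mathbb R^d\to\mathbb C$ with $|\phi|\le1$. Write $\Delta_z=\sum z_j\Delta_j$. For $z\in\mathbb R^M$, let $F(z)$ be the expectation of $\phi(\Theta_1)$ when $\Delta_z$ is added to the drift in (1). Then $F$ extends to an entire function with*
$$|F(z)|\le\exp\big(\tfrac12\|\Delta_{\operatorname{Im}z}\|^2\big). \tag{9}$$

*Proof.* By Girsanov's theorem, $F(z)=\mathbb E_{\mathbb Q_X}[\phi(\Theta_1)\mathcal E_z]$, where
$$\mathcal E_z=\exp\Big(\int\Delta_z\cdot dB-\tfrac12\int\Delta_z\cdot\Delta_z\,dt\Big).$$
Extend the dot product bilinearly. The stochastic integrals have all exponential moments, so this expectation is entire in $z$. Moreover,
$$|\mathcal E_z|=\mathcal E_{\operatorname{Re}z}\exp\Big(\tfrac12\int|\Delta_{\operatorname{Im}z}|^2dt\Big)\qquad\text{and}\qquad\mathbb E\,\mathcal E_{\operatorname{Re}z}=1.\qquad∎$$

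Posterior expectations, in contrast, have poles. In model (2), let $\zeta=\lambda_0+ib$ be a zero of $\mathcal Z$ with $b>0$. Zeros come in conjugate pairs, so $b$ can be taken arbitrarily close to $\rho$. Put
$$\phi=e^{-ibg},\qquad f(\lambda)=\int\phi\,dp_\lambda=\frac{\mathcal Z(\lambda-ib)}{\mathcal Z(\lambda)}.$$

**Lemma 5.** *There are $c,C_1>0$, depending only on $p,g,\zeta$, with the following property. If $\Phi$ is entire, $|\Phi(z)|\le e^{T(\operatorname{Im}z)^2/2}$ and $0<h\le\pi/(2bT+C_1)$, then*
$$\eta:=\sup_{\lambda\in h\mathbb Z}|\Phi(\lambda)-f(\lambda)|\ge ce^{-2b^2T}.$$

*Proof.* Take $C_1\ge\pi$, so that $h\le1$. Define
$$G(z)=e^{-z^2}\big(\mathcal Z(z)\Phi(z)-\mathcal Z(z-ib)\big).$$
Then $G(\zeta)=-e^{-\zeta^2}\mathcal Z(\lambda_0)$, which is nonzero and does not depend on $\Phi$.

For $|y|\le2b$ we have $|G(x+iy)|\le Ce^{-x^2/2+2b^2T}$. Shifting the contour in $\hat G(\omega)=\int G(x)e^{-i\omega x}dx$ gives
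$$|\hat G(\omega)|\le Ce^{2b^2T-2b|\omega|}. \tag{10}$$
On $h\mathbb Z$ we have $|G(\lambda)|\le C\eta e^{-\lambda^2/2}$. Poisson summation therefore gives
$$\Big|\sum_{j\in\mathbb Z}\hat G(\omega+2\pi j/h)\Big|=\Big|h\sum_{\lambda\in h\mathbb Z}G(\lambda)e^{-i\omega\lambda}\Big|\le C\eta . \tag{11}$$

Let $\Omega=2bT+C_1\le\pi/h$. The translates of $(-\Omega,\Omega)$ by $2\pi j/h$, $j\ne0$, are disjoint and lie in $\{|\omega|\ge\Omega\}$. We apply Fourier inversion at $\zeta$, then (11) on $(-\Omega,\Omega)$, and then (10):
$$2\pi|G(\zeta)|\le\int|\hat G|e^{b|\omega|}d\omega\le C\eta e^{b\Omega}+2\int_{|\omega|\ge\Omega}|\hat G|e^{b|\omega|}d\omega\le C\eta e^{b\Omega}+Ce^{-bC_1}.$$
Here $C$ does not depend on $C_1$. Choosing $C_1$ so that the last term is at most $\pi|G(\zeta)|$ completes the proof. ∎

### C.2 The Lower Bound in Theorem 3

Let the sampler have error $\epsilon$, and put $T=\tau/h$. Apply Lemma 4 to the dataset with $m$ copies of each of $\pm h$, using the single drift $\Delta_1=v_h/h$. Call the resulting function $F_m$.

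For an integer $k\ge-m$, the value $F_m(kh)$ is the sampler's expectation on a dataset with sum $kh$. Hence $|F_m(kh)-f(kh)|\le2\epsilon$. By (9) and Montel's theorem, a subsequence of the $F_m$ converges to an entire function $\Phi$. It satisfies the growth condition of Lemma 5 and has $\eta\le2\epsilon$.

Choose $\zeta$ with $2b\tau<\pi$. For small $h$, Lemma 5 gives $2\epsilon\ge ce^{-2b^2\tau/h}$. Since $b$ can be arbitrarily close to $\rho$, the claim follows. ∎

### C.3 The Lower Bound in Theorem 2

Let the sampler have error $\epsilon$. Fix a large integer $M$, and put
$$h=2/M,\qquad x_j=-1+jh\quad(0\le j\le M),\qquad\Delta_j=v_{x_j}-v_{x_{j-1}}\quad(1\le j\le M).$$
By Hölder continuity, $\|\Delta_j\|\le\omega:=Ah^\alpha$ for some $A,\alpha>0$.

*Step 1: an interpolant.* Apply Lemma 4 to the dataset with $m$ copies of every $x_j$, whose sum is zero. For $n\in\mathbb Z^M$ and $m\ge2\max_j|n_j|$, adding $\Delta_n$ gives the drift of a dataset with sum $h\sum n_j$. Letting $m\to\infty$ along a subsequence, we obtain an entire function $F$ that satisfies (9) and
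$$\Big|F(n)-f\Big(h\sum_jn_j\Big)\Big|\le2\epsilon\qquad\text{for all }n\in\mathbb Z^M. \tag{12}$$

*Step 2: periodicity.* The entire functions satisfying (9) and (12) form a nonempty convex set, which is compact for locally uniform convergence. Translations by integer vectors with coordinate sum zero preserve this set. They are commuting continuous affine maps, so by the Markov-Kakutani theorem they have a common fixed point. We take $F$ to be that fixed point.

*Step 3: short periods force near constancy.* Let $e_1,\dots,e_M$ be the standard basis. For real $z$, the function
$$s\mapsto F\big(z+s(e_j-e_1)\big)$$
is entire and has period one. By (9) it is bounded by $e^{2\omega^2(\operatorname{Im}s)^2}$. A contour shift bounds its $k$-th Fourier coefficient by $e^{-\pi^2k^2/2\omega^2}$. When $\omega\le1$, any two of its values on $\mathbb R$ therefore differ by at most $5e^{-\pi^2/2\omega^2}$.

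*Step 4: restriction to the diagonal.* Let $\Phi(\lambda)=F(\lambda/2,\dots,\lambda/2)$. Since $\sum_j\Delta_j=v_1-v_{-1}$, inequality (9) gives
$$|\Phi(z)|\le e^{T(\operatorname{Im}z)^2/2}.$$
For $\lambda\in h\mathbb Z$, a sequence of $M-1$ moves as in Step 3 takes $(\lambda/2,\dots,\lambda/2)$ to the integer point $(\lambda/h)e_1$. By (12) and Lemma 5, for all large $M$,
$$ce^{-2b^2T}\le2\epsilon+5Me^{-\pi^2/2\omega^2}.$$
The last term tends to zero as $M\to\infty$. Thus $2\epsilon(T)\ge ce^{-2b^2T}$ for every $T$, and $b$ can be arbitrarily close to $\rho$. ∎

### C.4 Proof of Theorem 4(a) and (b)

The laws of $s=\mathbf e\cdot\theta$ under $p$ and under $p_{\{\mathbf e\}}$ have density ratio proportional to $1/(1+e^{-s})$. They cannot both be Gaussian. Choose $X_0\in\{\emptyset,\{\mathbf e\}\}$ for which this law $\nu$ is not Gaussian.

The function $Z(z)=\int e^{zs/2}d\nu$ is entire of order at most two. If it had no zero, Hadamard's theorem would make it the exponential of a quadratic, and $\nu$ would be Gaussian. So it has a zero $\zeta=\lambda_0+ib$, and necessarily $b\ne0$. Put
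$$\phi=e^{-ibs/2},\qquad g_h(s)=\frac1h\ln\frac2{1+e^{-hs}},\qquad Z_h(z)=\int e^{zg_h}d\nu,\qquad N_h(z)=\int\phi\,e^{zg_h}d\nu .$$
As $h\to0$ we have $g_h\to s/2$, with $|g_h|\le|s|$. Hence $Z_h\to Z$ and $N_h\to Z(\cdot-ib)$ locally uniformly. By Hurwitz's theorem, $Z_h$ has a zero $\zeta_h\to\zeta$.

Apply Lemma 4 to $X_0$ together with $m=\lfloor1/h\rfloor$ copies of the uninformative observation $0$, using $\Delta_1=(v_{h\mathbf e}-v_0)/h$. Call the resulting function $F_h$, and put
$$T_h=\|\Delta_1\|^2,\qquad G_h=Z_hF_h-N_h .$$
For $0\le k\le m$, the argument $kh$ corresponds to replacing $k$ copies of $0$ by $h\mathbf e$. The posterior expectation of $\phi$ is then $N_h(kh)/Z_h(kh)$. If the sampler has error $\epsilon$, it follows that
$$|G_h(kh)|\le C\epsilon\qquad(0\le k\le m).$$
Moreover, $|G_h(\zeta_h)|=|N_h(\zeta_h)|\to Z(\lambda_0)>0$. By (9), $|G_h|\le e^{C(1+T_h)}$ on the disc of radius $3(|\zeta|+2)$ about $\zeta_h$.

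(a) If $\epsilon=0$, then for small $h$ the function $G_h$ has $m+1\ge1/h$ zeros within one third of that radius from the centre. Jensen's formula gives $(\ln3)/h\le C(1+T_h)$. Therefore $\|v_{h\mathbf e}-v_0\|^2=h^2T_h\ge ch$ for small $h$.

(b) Here $T_h\le T$, so a subsequence of the $G_h$ converges to an entire function $G$. It satisfies $|G(\zeta)|=Z(\lambda_0)$ and $|G|\le C\epsilon$ on $[0,1]$. Apply the two-constants theorem in the limiting disc, slit along $[0,1]$. This gives
$$Z(\lambda_0)\le(C\epsilon)^{\vartheta}e^{C(1+T)},$$
where $\vartheta>0$ is the harmonic measure of the slit seen from $\zeta$. Rearranging proves the claim. ∎

## Appendix D Langevin Dynamics

*Proof of Observation 1.* By Itô's formula, $V_s=e^{-s/2}\Theta_{e^s}$ satisfies
$$dV_s=\tfrac12\big(-V_s+\lambda\nabla g(V_s)\big)ds+dW_s\qquad\text{on }[-S,0],$$
with $V_{-S}\sim p$ and $V_0=\Theta_1$. We have $\int|v_1|^2dt=\frac14\int_{-S}^0|\nabla g(V_s)|^2ds$. The path stays near any given point with positive probability, so the energy equals $S\Gamma^2/4$.

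Let $\lambda_0+ib$ be a zero of $\mathcal Z$, so that $\int e^{ibg}dp_{\lambda_0}=0$. Choose $\alpha$ so that $\psi=\sin(bg/2-\alpha)$ has mean zero under $p_{\lambda_0}$. Both $\sin^2(bg/2-\alpha)$ and $\cos^2(bg/2-\alpha)$ have mean $1/2$. Hence
$$\mathrm{gap}_{\lambda_0}\le\frac{\frac12\int|\nabla\psi|^2dp_{\lambda_0}}{\int\psi^2dp_{\lambda_0}}\le\frac{b^2\Gamma^2}8=\frac{b^2T}{2S}.$$
Taking $|b|$ arbitrarily close to $\rho$ finishes the proof. ∎
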